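# Connected Contours and the Rigidity of Likelihood Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the likelihood depth of Mizera and Müller has connected contours. For real-analytic models with multivariate observations and at least three parameters, we prove a dichotomy under explicit nondegeneracy conditions. Either the depth is locally the halfspace depth of a fixed statistic, written in homogeneous coordinates, or its contours can split into arbitrarily many pieces, for samples as well as for smooth densities. In the first case, if the statistic varies in at least three projective dimensions, the criterial functions are locally equivalent to ones of exponential-family form. We verify the nondegeneracy conditions for multivariate location-scale and elliptical location-scatter models whose analytic working density satisfies a convexity and a tail condition. Among these densities, only the Student and Gaussian ones give connected contours for all data. Among the spherical ones, they alone give a unique location-scale median for almost every sample of size $q+3$ in $\mathbb R^q$, $q\ge2$.

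*Key words and phrases.* Depth contours; Exponential family; Likelihood depth; Location-scale model; Projective geometry; Student depth.

## 1. Introduction

Mizera and Müller (2004) proposed to obtain a depth in any parametric model by applying the tangent depth of Mizera (2002) to the likelihood. In the univariate location-scale model with a Student or Gaussian density, they found that a change of coordinates turns the result into the halfspace depth of Tukey (1975), so that its contours are connected. They asked whether other densities give equivalent depths, and what the construction yields in multivariate and more general models.

Connected contours are a minimal requirement for a center-outward ordering. They follow from monotonicity relative to a deepest point (Zuo and Serfling 2000), and from convexity of the contours in any geometry. We show that this requirement already forces the kind of structure found for the Student depth. In a nondegenerate analytic model with multivariate observations and at least three parameters, a likelihood depth whose contours are always connected is locally a halfspace depth of transformed data. The result resembles the Darmois–Koopman–Pitman theorem (Koopman 1936), with connectedness in place of sufficiency.

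The earlier work known to us develops particular constructions. Müller (2005) treats regression models, and She, Tang, and Liu (2021) treat general estimating equations, including Gaussian covariance. Paindaveine and Van Bever (2019) prove convexity of the contours of Tyler shape depth. Louvet and Paindaveine (2026) have a rigidity theorem of another kind: two metric halfspace depths agree for all distributions on a complete connected Riemannian manifold only if it is Euclidean, spherical, or hyperbolic. Our hypothesis involves no metric and no second depth.

Section 2 gives the definitions and Section 3 the general theorems. Section 4 applies them to location-scale and location-scatter models. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Projective and regular models

Let $\Theta\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ be open and connected, with $p\ge3$. A **model** is a real-analytic criterial function $F(\theta,y)$ on $\Theta\times\mathcal Y$, typically a negative log-likelihood. We call its gradient in $\theta$, $s=\nabla F$, the **score**. The **depth** of a fit $\theta$ with respect to a probability $P$ on $\mathcal Y$ is

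$$d(\theta,P)=\inf_{u\ne0}P\{y: u\cdot s(\theta,y)\ge0\}.\tag{1}$$

A **contour** is a set $\{\theta:d(\theta,P)\ge\delta\}$, and a sample contour is one for which $P$ is empirical. The empty set counts as connected.

DEFINITION 1. The model is **projective** on an open set $U\subset\Theta$ if

$$s(\theta,y)=w(\theta,y)\,A(\theta)\bigl(T_*(y)-T_0(y)\,m(\theta)\bigr)\quad\text{on }U\times\mathcal Y,\tag{2}$$

where $w>0$, the matrix $A$ is invertible, $m:U\to\mathbb R^p$ is a chart, $T=(T_0,T_*)$ takes values in $\mathbb R^{p+1}\setminus\{0\}$, and all four are analytic.

The factors $w$ and $A$ have no effect on (1). If $T_0>0$, the depth is therefore the Tukey depth of $m(\theta)$ with respect to the distribution of $T_*/T_0$. If also $U=\Theta$ and $m(\Theta)$ is convex, all contours are convex in the chart. For general $T$, we obtain the halfspace depth in homogeneous coordinates: the infimum of $P\{a\cdot T\ge0\}$ over the nonzero $a$ orthogonal to $(1,m(\theta))$.

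To state the nondegeneracy conditions, put

$$E(\theta,y_1,\dots,y_p)=\det\bigl(s(\theta,y_1),\dots,s(\theta,y_p)\bigr).$$

The points $y_1,\dots,y_p$ are **balanced** at $\theta$ if their scores have rank $p-1$ and satisfy a linear relation with strictly positive coefficients. The nearby fits with $E=0$ form their **facet**. For Tukey depth, this is a piece of the simplex spanned by the points. Let $D_i$ denote differentiation in $y_i$ along a vector $\xi_i\in\mathbb R^q$, and set

$$c_0=\begin{pmatrix}0\\ \nabla E\end{pmatrix},\qquad c_i(\xi_i)=\begin{pmatrix}D_iE\\ D_i\nabla E\end{pmatrix},\qquad \Delta(\xi_1,\dots,\xi_p)=\det(c_0,c_1,\dots,c_p).$$

DEFINITION 2. The model is **regular** at $\theta_0$ if the following hold.

- (R1) For $\theta$ near $\theta_0$, the Hessian $\nabla^2F(\theta,y)$ is nonsingular whenever $s(\theta,y)=0$.
- (R2) For some $y$, the vector $s(\theta_0,y)$ and its first derivatives in $y$ span at least three dimensions.
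- (R3) There are points balanced at $\theta_0$ and vectors $\xi_i$ for which $\Delta\ne0$ and every $D_iE\ne0$.

Condition (R1) is vacuous if the score never vanishes. Condition (R2) says that the observations are effectively multivariate. Condition (R3) says that some facet can be shifted and tilted in every direction by moving its vertices along $p$ lines. The determinant $\Delta$ is the rotational curvature of Phong and Stein (1986). Multiplying $s$ by a positive analytic function, or by an invertible analytic matrix depending on $\theta$, affects neither definition.

## 3. Rigidity

THEOREM 1. *Let the model be regular at $\theta_0$ and not projective on any neighborhood of $\theta_0$. For every $k\ge1$ and every neighborhood $W$ of $\theta_0$, there is a sample of size $n=2p^2(k+1)$ whose contour at level $\delta=(2p-1)/(2p^2)$ has at least $k$ compact connected components inside $W$. The same holds at level $\delta-1/(2n)$ for every $P$ in a weak neighborhood of the empirical distribution of this sample.*

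Thus a model whose sample contours are all connected is projective near each regular fit. When the contours do split, the cause is neither ties nor discreteness. The weak neighborhood contains distributions with smooth positive densities and, almost surely, all sufficiently large i.i.d. samples from them.

The proof concerns moving a vertex of a facet so that its score stays in the hyperplane spanned by the other scores. If such moves tilt the facet for every vertex, they can be used to build the samples of Theorem 1. Otherwise, the normal of the facet turns out to depend projectively on that hyperplane, and an argument from web geometry produces the chart $m$.

Theorem 1 does not use the fact that $s$ is a gradient. Using it gives more.

THEOREM 2. *Let the model be regular at every fit, and let all sample contours be connected.*

(i) *One statistic $T$ serves in (2) near every fit, up to invertible linear maps of $\mathbb R^{p+1}$.*

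(ii) *If $T$ and its first derivatives span at least four dimensions at some $y$, then near every fit there is an analytic map $\eta$ into $\mathbb R^{p+1}$ such that, for all $y$,*

$$\nabla F(\theta,y)=\tilde w(\theta,y)\,\nabla\bigl(\eta(\theta)\cdot T(y)\bigr),\qquad \tilde w>0.$$

The condition in (ii) holds whenever (R2) holds with four in place of three. The conclusion means that $F(\cdot,y)$ is locally an increasing function of $\eta(\theta)\cdot T(y)$ wherever the score is nonzero. This is the form of a deformed exponential family (Naudts 2004), with the deformation allowed to depend on $y$. That freedom is unavoidable, since increasing transformations of the criterial functions do not change the depth.

## 4. The Student depth in several dimensions

Let $q\ge2$. We call a positive analytic density $f$ on $\mathbb R^q$ **admissible** if $V=f^{-1/q}$ has a positive definite Hessian everywhere and

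$$z\cdot\nabla V(z)>V(z)\quad\text{outside a bounded set.}\tag{3}$$

Convexity of $V$ defines the convex measures of Borell (1975). All Student densities are admissible. So are all analytic densities for which $-\log f$ has a positive definite Hessian, for instance products of logistic densities.

The location-scale model has $p=q+1$ and

$$F(\mu,\sigma,y)=-\log f\bigl((y-\mu)/\sigma\bigr)+q\log\sigma,\qquad \sigma>0.$$

THEOREM 3. *For admissible $f$, the location-scale model is regular at every fit, and the following are equivalent:*

(i) *all sample contours are connected;*

(ii) *the model is projective near some fit;*

(iii) *$f$ is a Gaussian or Student density, with arbitrary center, scatter matrix, and degrees of freedom.*

No symmetry of $f$ is assumed. For every other admissible density, Theorem 1 applies at every fit. In particular, no homeomorphic reparametrization makes its depth equal to the Student depth.

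For spherical densities, the difference already appears in the maximum depth estimator.

THEOREM 4. *Let $f$ be admissible and spherically symmetric about the origin. Lebesgue-almost every sample of size $q+3$ has exactly one deepest location-scale fit if and only if $f$ is Gaussian or Student.*

The univariate counterpart of this sample size is four. There, as Mizera and Müller observed, the Student median is given by the closed formula of McCullagh (1996).

The location-scatter model has $p=q(q+3)/2$ and

$$F(\mu,\Sigma,y)=-\log f\bigl(\Sigma^{-1/2}(y-\mu)\bigr)+\tfrac12\log\det\Sigma,$$

with $\Sigma$ positive definite.

THEOREM 5. *Let $f$ be admissible and spherically symmetric about the origin. The location-scatter model is regular at every fit. All its sample contours are connected if and only if $f$ is Gaussian or Student.*

For standard Student and Gaussian densities, the location-scale depth is the Tukey depth of $(\mu,|\mu|^2+q\sigma^2)$ with respect to $(y,|y|^2)$. The location-scatter depth is that of $(\mu,\Sigma+\mu\mu^T)$ with respect to $(y,yy^T)$. Such liftings are familiar from the Student likelihood (Kent and Tyler 1991). The new assertion is that no other admissible density works.

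## 5. Conclusion and open problems

In regular analytic models, the likelihood principle yields connected contours for all data only by reproducing halfspace depth on a transformed sample space. For multivariate location and scale, this singles out the Student depth among all admissible choices.

Our theorems do not cover scalar observations, two-parameter models, or nonanalytic criteria. They also exclude ordinary regression depth, which violates (R3). In general models we have proved that projectivity is necessary for connectedness, but sufficient only under the extra conditions stated after Definition 1. It remains open whether uniqueness of the deepest fit alone forces projectivity beyond the setting of Theorem 4.

## Appendix

We write $s_i=s(\theta,y_i)$, and $[x]$ for the line spanned by $x$. Two facts about analytic maps on connected manifolds are used throughout: an identity valid on a nonempty open set is valid everywhere, and a lower bound on rank valid at one point is valid on a dense open set.

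If $s_1,\dots,s_p$ have rank $p-1$, relation $\sum\lambda_is_i=0$, and common normal $u$, the adjugate formula gives

$$dE=\kappa\sum_i\lambda_i\,u\cdot ds_i,\qquad\kappa\ne0.\tag{4}$$

LEMMA 1. *Let $e_1,\dots,e_p$ be a basis. For each $i$, form a cluster consisting of $e_i$, with weight $2p-2$, and finitely many satellites, with total weight $2$. Each satellite has the form $\varepsilon e_i-\sum_{j\ne i}a_je_j$, with its own coefficients satisfying $a_j>|\varepsilon|$.*

(a) *If in every cluster the satellites with $\varepsilon>0$ and those with $\varepsilon<0$ each have weight $1$, then every open halfspace with $0$ on its boundary has weight at least $2p-1$.*

(b) *If in some cluster the satellites with $\varepsilon\ge0$, or those with $\varepsilon\le0$, have weight less than $1$, then some closed halfspace with $0$ on its boundary has weight less than $2p-1$.*

PROOF. Write $u_j=u\cdot e_j$ for the inner normal $u$.

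(a) Two positive $u_j$ contribute weight $4p-4$. If only $u_i$ is positive, the halfspace contains $e_i$ and its satellites with $\varepsilon>0$. If none is positive, choose $i$ maximizing $|u_i|$. The halfspace then contains the satellites of cluster $i$ with $\varepsilon<0$, and all satellites of the other clusters.

(b) Let $i$ be the cluster in question, and take $u_j$ negative and close to zero for $j\ne i$. For $u_i=1$, the halfspace contains at most $e_i$ and its satellites with $\varepsilon\ge0$. For $u_i=-1$, it contains at most the satellites of cluster $i$ with $\varepsilon\le0$ and those of the other clusters. □

LEMMA 2. *Let $y_1,\dots,y_p$ be balanced at $\theta_*$, with every $\partial E/\partial y_i\ne0$. Suppose that $\Delta(\xi_1,\dots,\xi_{p-1},\zeta)\ne0$ and that $D_pE=0$ along $\zeta$. Then the conclusions of Theorem 1 hold for every neighborhood of $\theta_*$.*

PROOF. By perturbing and scaling, arrange $D_iE=1$ along $\xi_i$ for $i<p$. Choose $\xi_p$ with the same property. Let $H$ be the facet near $\theta_*$, and use coordinates $(E,\varphi)$, where $\varphi$ is a projection of $\theta$ onto $H$. Let $g_i(\varphi,\xi)$ be the derivative of $E$ in $y_i$ along $\xi$, evaluated at $\varphi$.

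For small $h>0$, write $E=-h/r$ with $r$ near $1$. The $s_j$ then form a basis. Put $\rho=rg_i(\varphi,\xi)$. By Cramer's rule and (4), the coefficients of $s(\theta,y_i+h\xi)$ in this basis are

$$1-\rho+O(h)\ \text{ at }s_i,\qquad -\rho\,\lambda_j(\varphi)/\lambda_i(\varphi)+O(h)\ \text{ at }s_j,\ j\ne i.\tag{5}$$

The assumption on $\Delta$ says that

$$x_i=rg_i(\varphi,\xi_i)-1\quad(i<p),\qquad x_p=rg_p(\varphi,\zeta)$$

are coordinates centered at $(r,\varphi)=(1,\theta_*)$. The function $b=rg_p(\varphi,\xi_p)-1$ satisfies $|b|\le K|x|_\infty$ nearby. Fix $L>2K(2k+2)$, and for small $\tau>0$ consider the boxes

$$B_l=\{|x_i|\le2\tau\ (i<p),\ \ |x_p-(2l+\tfrac12)\tau|\le\tau\},\qquad l=1,\dots,k.$$

Give each $y_i$ weight $2p-2$, and add points $y_i+h\xi$ as follows.

- For $i<p$, take $\xi=(1\pm\tau)\xi_i$, each with weight $1$. On the boxes, $\rho-1=x_i\pm\tau+O(\tau^2)$.
- For $i=p$, take $\xi=\xi_p+(-1)^jL(\zeta-j\tau\xi_p)$ for $j=1,\dots,2k+2$, each with weight $1/(k+1)$. On the boxes, $\rho-1=b+(-1)^jL(x_p-j\tau)+O(\tau^2)$.

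Choose $\tau$ small, and then $h$ small. By (5), Lemma 1 applies to the scores throughout the boxes. At the center of a box, the signs of $\rho-1$ split equally in every cluster. On a face $x_i=\pm2\tau$, both signs in cluster $i$ agree. On either remaining face, exactly one sign in cluster $p$ differs from its value at the center.

Multiplying the weights by $k+1$ gives a sample of size $n$. At the centers, every open halfspace of scores has probability at least $\delta$. On the boundaries of the boxes, the depth is at most $\delta-1/n$.

By the portmanteau theorem, $P\{u\cdot s>0\}$ is lower semicontinuous and $P\{u\cdot s\ge0\}$ is upper semicontinuous, jointly in $(\theta,u,P)$. Hence contours are closed, and the interior of each box contains a compact component. By compactness, the centers stay above the level $\delta-1/(2n)$ and the boundaries stay below it for all nearby $P$. □

Assume now that the model is regular at $\theta_0$. Let $\mathcal M$ be a small connected piece of $\{E=0\}\subset\Theta\times\mathcal Y^p$ around the configuration in (R3). By (4), the map $(\theta,y_1,\dots,y_p)\mapsto(\theta,[u])$ is a submersion on $\mathcal M$. Its fibers are products of the hypersurfaces

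$$Z_i(\theta,u)=\{y\text{ near }y_i:\ u\cdot s(\theta,y)=0\},$$

which we take to be connected. Forgetting any one $y_i$ is also a submersion. We say that $y_i$ **slides freely** if, throughout $\mathcal M$, moving $y_i$ within $Z_i$ leaves $[\nabla E]$ unchanged.

LEMMA 3. *Either the conclusions of Theorem 1 hold, or some $y_i$ slides freely.*

PROOF. Suppose the conclusions fail. By Lemma 2 and relabeling, we may shrink $\mathcal M$ so that $\Delta=0$ whenever one of its arguments has $D_iE=0$.

Suppose that at some point there is, for every $i$, a vector $\zeta_i$ with $D_iE=0$ and $c_i(\zeta_i)\notin\mathbb Rc_0$. Write $c_i(\zeta_i)\equiv\sum_jK_{ji}c_j(\xi_j)$ modulo $c_0$, with the $\xi_j$ of (R3). Every principal minor of $K$ vanishes, being a multiple of $\Delta$ with some $\xi_i$ replaced by $\zeta_i$. But $K$ has no zero column, so its directed graph has a cycle. A shortest cycle gives a principal minor with exactly one nonzero term, a contradiction.

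Thus $\mathcal M$ is covered by $p$ analytic subsets, the $i$th consisting of the points where $D_iE=0$ implies $c_i\in\mathbb Rc_0$. One of them is all of $\mathcal M$. □

LEMMA 4. *If some $y_i$ slides freely, then $[\nabla E]=[G(\theta)u]$ near the configuration in (R3), with $G$ analytic and invertible.*

PROOF. Let $y_1$ slide freely.

*Step 1: reduction to three dimensions.* Put $I=\{1,4,\dots,p\}$. Call a point of $\mathcal M$ generic if, for each $i\in I$, the vectors $s_j$, $j\in I$, together with the $y$-derivatives of $s$ at $y_i$, span $\mathbb R^p$. The scores at $\theta_0$ span $\mathbb R^p$ by (R3). Together with (R2), this shows that generic points are dense.

Work near a generic point, keeping $y_4,\dots,y_p$ fixed. Let $\bar s(\theta,y)\in\mathbb R^3$ be the score modulo $s_4,\dots,s_p$, in an analytic frame, and regard $u$ as a vector in $\mathbb R^3$. Up to a nonvanishing factor, $E=\det(\bar s_1,\bar s_2,\bar s_3)$. The map $y\mapsto[\bar s(\theta,y)]$ is a submersion into the projective plane near $y_1$.

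Put $b(y,u)=\nabla(u\cdot\bar s(\theta,y))$, which is linear in $u$. For given $\theta$ and $u$, place the first three points where the lines $y_i+t_i\xi_i$ meet $Z_i(\theta,u)$. Let $N(u)$ be $\nabla E$ at these points. Define a $p\times3$ matrix $\Gamma(u)$ by $\Gamma u=0$ and $\Gamma\bar s_j=b(y_j,u)$ for $j=2,3$. By (4), for $y\in Z_1$ the vector $b(y,u)-\Gamma\bar s(y)$ is proportional to $\nabla E(\theta,y,y_2,\dots,y_p)$. Free sliding therefore gives a scalar analytic function $\chi$ with

$$b(y,u)=\Gamma(u)\bar s(y)+\chi(y,u)N(u),\qquad y\in Z_1(\theta,u).\tag{6}$$

*Step 2: for a dense set of $u$, the function $b(\cdot,u)$ is not linear in $\bar s$ on $Z_1$.* Suppose it is linear for some fixed $\theta$ and an open set of $u$. Choose coordinates in which $[\bar s]=[1:x:z]$ and the lines $u^\perp$ are $z=\alpha x+\beta$. A variation $v$ of $\theta$ gives $\bar s$ a velocity $\dot s$, and gives $(x,z)$ a velocity $(X,Z)$.

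By assumption, $Z-\alpha X$ is affine in $x$ on each of these lines. Using two slopes shows that $X$ and $Z$ depend on $y$ only through $(x,z)$. Differentiating twice along the lines gives

$$Z_{xx}=0,\qquad X_{xx}=2Z_{xz},\qquad Z_{zz}=2X_{xz},\qquad X_{zz}=0.$$

The solutions are the infinitesimal projective maps, that is, affine fields plus linear multiples of $(x,z)$. Hence $(\dot s-C\bar s)\wedge\bar s=0$ for a constant matrix $C$, first on an open set and then on all of $\mathcal Y$. For the balanced triple, this yields

$$\sum\lambda_iu\cdot\dot s_i=u\cdot C\sum\lambda_i\bar s_i=0.$$

Since $v$ was arbitrary, $\nabla E=0$, contrary to (R3).

*Step 3: every point slides freely.* For $u$ as in Step 2, some linear relation among the values of $\bar s$ on $Z_1$ fails for $b$. By (6), the corresponding combination of values of $b$ spans $[N]$. This description does not involve $y_2$ or $y_3$, and (6) is available for every choice of them in $Z_2\times Z_3$. By density, both slide freely. Relabeling gives the same for the remaining points. Thus $[\nabla E]$ is a function $[N(\theta,u)]$ of $\theta$ and $[u]\in\mathbb P^{p-1}$. It is a local diffeomorphism in $[u]$, because $\Delta\ne0$.

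*Step 4: a straightness identity.* Return to the setting of Step 1, and let primes denote differentiation in $u$ along $u\times\bar s(y)$. We claim that $N\wedge N'\wedge N''=0$ at $y=y_1$.

Suppose not. We may assume that $u$ is as in Step 2. Differentiate (6) twice, with $y$ fixed, and multiply by $N\wedge N'$:

$$\chi\,N\wedge N'\wedge N''=-N\wedge N'\wedge\Gamma''\bar s.$$

A nonzero component gives, after cancellation,

$$\chi\,Q_1(\bar s)=Q_2(\bar s)\quad\text{on }Z_1,\tag{7}$$

where $Q_1,Q_2$ are coprime homogeneous polynomials on the plane $u^\perp$, with $\deg Q_2=\deg Q_1+1$. (If $\chi=0$, take $Q_1=1$ and $Q_2=0$.) Equation (7) defines an irreducible projective plane curve. Unless it is a line, it passes through the point $(\bar s,\chi)=(0,1)$.

We show that this curve, in suitable coordinates, does not depend on the position of $\theta$ in the facet. For fixed $y_2,\dots,y_p$, free sliding makes the facets for different $y_1$ integral hypersurfaces of one hyperplane field. Two of them that meet therefore coincide locally. Let $H_t$ be the facet obtained by replacing $y_i$ with $y_i+t_i\xi_i$ for $i\le3$, and let $u(\theta,t)$ be the corresponding normal of the scores. It follows that $Z_1(\theta,u(\theta,t))$ is independent of $\theta\in H_t$. Write it as a graph in some coordinate of $y$, and let $\gamma(y)\in\mathbb R^3$ be the $t$-gradient of the graph function at $t=0$. Then $\gamma$ is independent of $\theta\in H_0$.

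Put $a(\theta)=(D_1E,D_2E,D_3E)$. Differentiate $u\cdot\bar s=0$ on the graph along a vector $(v,\dot t)$ with $N\cdot v+a\cdot\dot t=0$. By (6),

$$c(y)\,\gamma(y)\cdot\dot t=\chi\,a\cdot\dot t-(\Gamma^Tv+\dot u)\cdot\bar s,$$

where $c(y)\ne0$ is the derivative of $u\cdot\bar s$ in the graph coordinate. Choosing $v$ linearly in $\dot t$, we get

$$c(y)\,\gamma(y)=\chi\,a(\theta)+L\bar s\tag{8}$$

with a linear map $L$ independent of $y$. For $v=0$, the map $\dot t\mapsto\dot u$ is an isomorphism from $a^\perp$ onto $\mathbb R^3/\mathbb Ru$. So the right side of (8) is an invertible linear function of $(\bar s,\chi)$.

Let $\mathcal C$ be the Zariski closure of $\{[\gamma(y)]:y\in Z_1\}$. Since $[\bar s]$ is nonconstant on $Z_1$, the set $\mathcal C$ is the image of the curve (7) under (8). This holds for every nearby $\theta\in H_0$. By the choice of $u$, the curve $\mathcal C$ is not a line. Hence it contains $[a(\theta)]$ for all these $\theta$. But $\Delta\ne0$ makes $\theta\mapsto[D_1E:\dots:D_pE]$ a local diffeomorphism on $H_0$, so the points $[a(\theta)]$ fill an open subset of the plane. This contradiction proves the claim.

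*Step 5.* Step 4 concerns the projective line of normals orthogonal to the $s_j$, $j\in I$. By genericity and the implicit function theorem, every nearby line arises from nearby $y_j$. So $N\wedge N'\wedge N''=0$ for an open set of fits, normals, and directions, and hence for all of them. Consequently $[N(\theta,\cdot)]$ maps segments into lines.

The local fundamental theorem of projective geometry states that a continuous injection with this property, defined on a connected open subset of a real projective space of dimension at least two and with values in that space, is projective (Shiffman 1995). This gives $G(\theta)$. It can be chosen analytic, since it is determined up to scale by the images of $p+1$ points. □

The next lemma is a version of the classical rigidity of webs of curves (Blaschke and Bol 1938; Damiano 1983). We prove the form that we need. In it, $[X,Y]$ denotes the Lie bracket.

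LEMMA 5. *Let $X_y$, $y\in\mathcal Y$, be jointly analytic vector fields near $\theta_0$ whose values at $\theta_0$ span $\mathbb R^p$. Suppose $X_y\wedge X_{y'}\wedge[X_y,X_{y'}]=0$ for all $y,y'$. Then there is a chart $m$ near $\theta_0$ in which each $X_y$ satisfies $X_y\wedge(T_*-T_0m)=0$ for some constant $T=T(y)\ne0$.*

PROOF. Choose $p+1$ of the fields, any $p$ of them independent at $\theta_0$. By the Frobenius theorem, there are coordinates $x$ centered at $\theta_0$ in which the first $p$ are parallel to $\partial_1,\dots,\partial_p$.

Let $\sum a_i\partial_i$ be a field of the family with all $a_i(0)\ne0$. The hypothesis gives $\partial_j\log|a_i/a_l|=0$ for $j\ne i,l$. Since $p\ge3$, the function $\partial_i\log|a_i/a_l|$ is independent of $l$ and depends only on $x_i$. The field can therefore be rescaled to the form $\sum b_i(x_i)\partial_i$. Reparametrize each coordinate so that the last chosen field becomes $\sum\partial_i$.

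If two fields of this form have all $2\times2$ minors nonzero, their bracket is a combination of them with constant coefficients. Indeed, the coefficients can be computed from any two coordinates, and $p\ge3$. For $y$ in a dense open set, the $b_i(0)$ are distinct and nonzero, and so

$$b_i'=\alpha+\beta b_i\quad\text{for all }i.$$

The constant $\beta=\beta(y)$ is continuous in $y$.

Take a second such field, with $\tilde b_i'=\tilde\alpha+\tilde\beta\tilde b_i$ and with nonzero minors against the first. Suppose $\tilde\beta\ne\beta$, and say $\beta\ne0$. The bracket relation reduces to $c/b_i+\tilde c/\tilde b_i=1$ for all $i$. The constants $c,\tilde c$ are nonzero, because the components of each field are distinct. Some $r=c/b_i$ is nonconstant, and

$$r'=-(\alpha/c)r^2-\beta r=(\tilde\alpha/\tilde c)(1-r)^2+\tilde\beta(1-r).$$

Comparing discriminants gives $\tilde\beta^2=\beta^2$. Thus $\beta(y)$ takes at most two values on a dense open set, and it is constant on some nonempty open set.

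For that constant, put $m_i=\int_0^{x_i}e^{-\beta x}dx$. In this chart the field has components $b_i(0)+\alpha m_i$, as required. Finally, the existence of $T\ne0$ is a rank condition on a linear system whose coefficients are analytic in $y$. It therefore holds for all $y$. □

LEMMA 6. *If some $y_i$ slides freely, the model is projective near $\theta_0$.*

PROOF. With $G$ from Lemma 4, put $X_y=G^{-T}s(\cdot,y)$. Since $X_y\cdot Gu=s\cdot u$, the fields $X_{y_2},\dots,X_{y_p}$ span the tangent spaces of the facet of $y_1,\dots,y_p$. Such a facet passes through each nearby $\theta$ for a suitable $y_1$. Therefore

$$[X_{y_2},X_{y_3}]\wedge X_{y_2}\wedge\dots\wedge X_{y_p}=0$$

on an open set, and hence for all $y_2,\dots,y_p$. As $y_4,\dots,y_p$ are arbitrary and the scores span $\mathbb R^p$, Lemma 5 applies.

By (R1), no $X_y$ vanishes identically. So $T(y)$ is unique up to scale and can be chosen locally analytic. In the chart, $X_y=w\,(T_*-T_0m)$ with $w$ analytic. This includes the zeros of $T_*-T_0m$: there its components are coordinates, and the vanishing exterior product gives divisibility. If $w(\theta,y)=0$, then $s$ vanishes and its $\theta$-derivative has rank at most one, contrary to (R1). Normalizing $T(y)$ by $w(\theta_0,y)=1$ makes $T$ analytic on $\mathcal Y$ and $w$ positive. This is (2). □

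PROOF OF THEOREM 1. Combine Lemmas 3 and 6. □

LEMMA 7. *In a representation (2) near a regular fit, $T(\mathcal Y)$ spans $\mathbb R^{p+1}$. If $(\tilde m,\tilde T)$ is another such representation, there is an invertible matrix $R$ such that $[(1,\tilde m)]=[R(1,m)]$ and $\tilde T(y)$ is a positive multiple of $RT(y)$ for all $y$.*

PROOF. The facet of $y_1,\dots,y_p$ has the equation $\det\bigl((1,m),T(y_1),\dots,T(y_p)\bigr)=0$. Since $\Delta\ne0$, moving the points along the $\xi_i$ produces an open set of hyperplanes. This gives the first assertion.

The transition map between the two charts preserves these hyperplanes. Hence it maps an open set of lines into lines, and by analyticity it does so for all lines. It is therefore projective, with some matrix $R$. For fixed $y_p$, the remaining $(p-1)$-parameter family of hyperplanes has $[T(y_p)]$ as its only common point. Thus $[\tilde T]=[RT]$ on an open set, and so everywhere. The ratio never vanishes, and we may choose the sign of $R$ to make it positive. □

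PROOF OF THEOREM 2. Part (i) follows from Theorem 1, Lemma 7, and the connectedness of $\Theta$.

For (ii), associate with $a=(a_0,a_*)\in\mathbb R^{p+1}$ the 1-form $\omega_a=A(a_*-a_0m)\cdot d\theta$. Since $w\,\omega_{T(y)}$ is exact, $d\omega_{T(y)}$ vanishes on every 2-plane on which $\omega_{T(y)}$ vanishes.

Fix $\theta$ and put $\hat m=(1,m(\theta))$. Tangent 2-planes $\Pi$ correspond to $(p-1)$-dimensional subspaces $\Lambda$ containing $\hat m$, through $\Lambda=\{a:\omega_a|_\Pi=0\}$. By the rank assumption, we can choose $y_1,\dots,y_{p-2}$ with two properties: the $T(y_j)$ and $\hat m$ are independent, and the $T(y_j)$ together with the derivatives of $T$ at any one $y_i$ span $\mathbb R^{p+1}$. Let $\Lambda$ be spanned by the $T(y_j)$ and $\hat m$.

Modulo $T(y_2),\dots,T(y_{p-2})$, the map $[T]$ is open at $y_1$. So there is $y_0$ near $y_1$ such that $T(y_0),\dots,T(y_{p-2})$ form a basis of $\Lambda$. At each of these points, $T$ modulo $\Lambda$ is a submersion. Every nearby subspace therefore also has a basis of values of $T$. It follows that $\omega_a|_\Pi=0$ implies $d\omega_a|_\Pi=0$ for an open set of planes $\Pi$, and hence for all of them.

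Thus, at $\theta$, we have $d\omega_{\hat m}=0$ and $\omega_a\wedge d\omega_a=0$ for all $a$. So $d\omega_a=\Omega(\omega_a)$ for a linear map $\Omega$ satisfying $e\wedge\Omega(e)=0$. In a basis, $\Omega(e_i)=\gamma_i\wedge e_i$, and polarization gives $(\gamma_i-\gamma_j)\wedge e_i\wedge e_j=0$. The $l$th component of $\gamma_i$ is therefore the same for all $i\ne l$. Hence $d\omega_a=\gamma\wedge\omega_a$ for a single 1-form $\gamma$, which is unique and so analytic.

Differentiating gives $d\gamma\wedge\omega_a=0$ for all $a$. Since $p\ge3$, we get $d\gamma=0$, and locally $\gamma=dg$. The forms $e^{-g}\omega_a$ are closed and linear in $a$, so they equal $d(\eta\cdot a)$ for an analytic $\eta$. Take $\tilde w=we^g$. □

LEMMA 8. *For admissible $f$, the location-scale model is regular at every fit.*

PROOF. By equivariance, it suffices to consider $(\mu,\sigma)=(0,1)$. Replace $F$ by $e^{F/q}=\sigma V(z)$, where $z=(y-\mu)/\sigma$. The score becomes $-S(z)$, with

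$$S(z)=\bigl(\nabla V(z),\ z\cdot\nabla V(z)-V(z)\bigr).$$

The derivative of $S$ is injective. Its image is orthogonal to $(-z,1)$, whereas $(-z,1)\cdot S=-V\ne0$. So $S/|S|$ is a local diffeomorphism into the sphere, which gives (R1) and (R2).

By (3) and convexity, $V$ tends to infinity. The image of $\{z\cdot\nabla V\le V\}$ under $\nabla V$ is compact and contains $0$ in its interior. Its boundary points come from $\{z\cdot\nabla V=V\}$. A line through $0$ therefore supplies two points $y_1,y_2$ with opposite score directions. The nearby pairs with this property form a $q$-dimensional manifold $\mathcal P$, parametrized by either point.

The Hessian of $\sigma V(z)$ is positive semidefinite, with kernel spanned by $(-z,1)$. If $\lambda_1s_1+\lambda_2s_2=0$ with $\lambda_i>0$, the same combination $J$ of the two Hessians is positive definite. The nearby fits at which the pair has opposite scores thus form a curve with tangent $\tau=J^{-1}s_1$.

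The direction $[\tau]$ is not constant on $\mathcal P$. Otherwise it would generate a one-parameter group of translations or dilations that preserves oppositeness for a short time, and by analyticity for all time. Dilations bring the two points to a common limit. Translations eventually make the last coordinate of $S$ positive at both. Either is a contradiction.

Choose a pair and a tangent vector $(\xi_1,\xi_2)$ to $\mathcal P$ along which $\dot\tau$ is not parallel to $\tau$. Then $\dot s_1$ is not parallel to $s_1$. Choose $u\perp s_1$ with $u\cdot\dot s_1\ne0$ and $\dot\tau\cdot Ju\ne0$. Choose $y_3,\dots,y_p$ near $y_1$ so that $s_1,s_3,\dots,s_p$ form a basis of $u^\perp$, and choose $\xi_i$ with $u\cdot D_is_i\ne0$.

By (4), $\nabla E=\kappa Ju$. Moving $y_i$, $i\ge3$, preserves $E=0$ and rotates $u$. The vectors $u,D_3u,\dots,D_pu$ form a basis of $s_1^\perp$, so $c_0,c_3,\dots,c_p$ span $\{0\}\times\tau^\perp$. The identities $E=0$ and $\tau\cdot\nabla E=0$ hold along $\mathcal P$. Hence $c_1+c_2=(0,v)$ with $\tau\cdot v=-\kappa\,\dot\tau\cdot Ju\ne0$. Finally, the first entry of $c_1$ is nonzero. Therefore $\Delta\ne0$.

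Now move $y_1$ slightly, so that its score is opposite to $s_2+\varepsilon\sum_{i\ge3}s_i$ with $\varepsilon>0$ small. The resulting points satisfy (R3). □

LEMMA 9. *Suppose a location-scale or location-scatter model is regular and projective near the standard fit. Then the components of $T$ can be taken to be a basis of a $(p+1)$-dimensional space $\mathcal T$ of polynomials that is invariant under differentiation and dilations. In the location-scatter case, $\mathcal T$ is invariant under all invertible linear maps.*

PROOF. For a group element $g$ near the identity, $(m\circ g,T\circ g)$ is another representation. By Lemma 7, $[T(gy)]=[R(g)T(y)]$, where $R$ is an analytic local homomorphism into $SL_{p+1}$. Translations have commuting generators $P_1,\dots,P_q$. The generator $D$ of dilations satisfies $DP_j-P_jD=P_j$, so the $P_j$ are nilpotent.

Thus $T(y)$ is a positive multiple of the polynomial map $\tilde T(y)=\exp(\sum y_jP_j)T(0)$. The span of its components is closed under differentiation. A linear $g$ fixes $[T(0)]$, so $R(g)\tilde T(y)$ is a constant multiple of $\tilde T(gy)$. This gives invariance for $g$ near the identity, and it extends to all $g$ because the condition is polynomial. □

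PROOF OF THEOREM 3. Lemma 8 gives regularity, and Theorem 1 shows that (i) implies (ii).

Assume (iii). A shift of the parameter and a linear change of coordinates reduce $f$ to a standard density. Up to a positive factor and a constant invertible matrix, the score is then $(z,|z|^2-q)$. So the depth is the Tukey depth described after Theorem 5. The parameters map homeomorphically onto the open convex region above a paraboloid, and (i) follows.

Assume (ii). By equivariance, the model is projective near $(0,1)$. With $\psi=-\nabla\log f$, Lemma 9 gives

$$\psi(y)=\frac{a(y)}{h(y)},\qquad y\cdot\psi(y)-q=\frac{a_0(y)}{h(y)},\qquad h>0,$$

where $a_0$ and the components of $a$ belong to $\mathcal T$.

The space $\mathcal T$ is graded and closed under differentiation. If its linear forms had a common null vector $v\ne0$, all its members would be constant along $v$. Then $v\cdot\nabla V$ would have constant sign along each line parallel to $v$, which is impossible as $V\to\infty$. Since $\dim\mathcal T=q+2$, the space is spanned by the affine functions and one quadratic form $Q$.

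Now $qh=y\cdot a-a_0$ is a positive polynomial of degree at most three, so its cubic part vanishes. That part is $(\alpha\cdot y)Q$, where $\alpha$ lists the coefficients of $Q$ in $a$. Hence $a$ is affine. If $y_0$ is the mode, then $a=B(y-y_0)$, where $B$ is a positive multiple of the Hessian of $V$ at $y_0$. Since $\psi$ is a gradient, $\nabla h\wedge B(y-y_0)=0$. For $q\ge2$ this forces

$$h=h_0+h_1(y-y_0)^TB(y-y_0),\qquad h_0>0,\ h_1\ge0.$$

If $h_1=0$, the density is Gaussian. Otherwise it is proportional to $h^{-1/(2h_1)}$, and integrability makes it a Student density. □

PROOF OF THEOREM 4. Here $n=q+3=p+2$. By separation, a fit has depth at least $j/n$ exactly when the scores retain a nonzero nonnegative relation after any $j-1$ points are deleted.

In the Student and Gaussian cases, the lifted points are in general position for almost every sample. At each fit, the relations among the scores form a plane. Depth at least $2/n$ means that the two edges of its nonnegative cone have disjoint supports. This happens exactly at the Radon point of the lifted sample, which is unique and lies strictly above the paraboloid.

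For the converse, we first show that for every spherical admissible $f$, almost no sample has a fit of depth at least $3/n$. The location score is a positive multiple of $\mu-y$. For an affinely spanning sample, the scores therefore have rank at least $p-1$. The normalized nonnegative relations thus form a polytope of dimension at most two.

At depth at least $3/n$, the faces on which individual coordinates vanish are nonempty and meet pairwise. Every facet of the polytope is such a face, and no point belongs to all these faces. Hence the polytope is a triangle, and each coordinate vanishes on a whole edge. The three vertices then have disjoint supports, and $\mu$ lies in the affine hull of each. The codimensions of these hulls sum to at least $3(q+1)-(q+3)>q$, so for almost every sample they have no common point.

Now let $f$ be neither Gaussian nor Student, and take $\mathcal M$ around the configuration built in Lemma 8. Each $y_i$ has a partner with opposite score, and hence a curve of fits with tangent $\tau(\theta,y_i)$. We claim that one of these curves is transversal to the facet at some point of $\mathcal M$.

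Suppose not, and fix $\theta$. By analyticity, the vectors $\tau(\theta,y)$ have the same span over every small open set near either end of the pair. If that span had dimension at most $p-1$, generic $y_2,\dots,y_p$ would generate it. It would then be orthogonal to all the normals $\nabla E$, whose directions fill an open set. This is impossible. So $\tau(\theta,y_2),\dots,\tau(\theta,y_p)$ are generically independent and determine $[\nabla E]$. Then $y_1$ slides freely, contrary to Lemma 6 and Theorem 3.

Let $y_i$ have a transversal curve, let $y'$ be its partner, and let $B$ consist of the other $p-1$ vertices. For small $\varepsilon$, put $y^\pm=y_i\pm\varepsilon\xi_i$, and take the sample formed by $y^+,y^-,y'$, and $B$. The curve of $(y^\pm,y')$ meets the facet of $(y^\mp,B)$ transversally at a nearby fit $\theta^\pm$. Both fits have depth at least $2/n$. They are distinct, because $D_iE\ne0$ makes the two facets locally disjoint. These properties persist on an open set of samples, and for almost all of those samples both fits are deepest. □

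PROOF OF THEOREM 5. Write $V=V(r)$ with $r=|z|$. Then $-\nabla\log f=z/\kappa(z)$, where $\kappa=rV/(qV')$ is positive and analytic. Let $\mathcal H$ be the $(p-1)$-dimensional space of polynomials

$$g(z)=a\cdot z+z^TRz,\qquad R=R^T,\quad\operatorname{tr}R=0.$$

Up to a positive factor, the components of the score span $\mathcal H$ and the function

$$k=r^2-q\kappa=(r/V')(rV'-V).$$

Since $(rV'-V)'=rV''>0$, condition (3) shows that $k$ has one simple zero. Rescale $f$ to put it at $r=1$. Then $k$ is a nonzero multiple of $x+cx^2+O(x^3)$, where $x=|z|^2-1$. The score never vanishes, which gives (R1). The members $z_1,z_2,z_1z_2$ of $\mathcal H$ give (R2).

For (R3), call unit vectors $\omega_i$ with positive weights $\lambda_i$ a design if $\sum\lambda_i=1$ and $\sum\lambda_ig(\omega_i)=0$ for all $g\in\mathcal H$. Consider a design with $p$ points whose evaluation functionals on $\mathbb R\oplus\mathcal H$ are independent. Its points are balanced at $(0,I)$.

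Parametrize nearby fits by $z=y-v(y)$, where $v(y)=b+Sy$ with $S$ symmetric. Move the points radially, $y_i=(1+t_i)\omega_i$. Up to a nonvanishing factor, $E=\sum\lambda_i(z)k(z_i)$, where the weights $\lambda_i(z)$ sum to one and annihilate $\mathcal H$ at the $z_i$. Every $D_iE$ is nonzero. The kernel of $\partial_tE$ consists of the vectors $t_i=g(\omega_i)$, $g\in\mathcal H$. The kernel of $\nabla E$ is given by $\operatorname{tr}S=0$, that is, by $\phi(z)=z\cdot v(z)\in\mathcal H$. We have $\Delta\ne0$ exactly when the mixed second derivative of $E$ is nondegenerate on these two kernels.

On the kernels,

$$|z_i|^2-1=2g(z_i)-2\phi(z_i)+2\nabla g(\omega_i)\cdot v(\omega_i)+O(|g|^2+|v|^2).$$

The first two terms are annihilated by the weights. The mixed derivative is therefore proportional to

$$\langle g,\phi\rangle-4c\sum\lambda_ig(\omega_i)\phi(\omega_i),\qquad \langle g,\phi\rangle=a\cdot b+\tfrac2q\operatorname{tr}(RS).\tag{9}$$

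Consider two smaller designs with equal weights, the regular simplex and the points $\pm e_j$. The reproducing kernel of $\langle\cdot,\cdot\rangle$ on the sphere is $\omega\cdot\omega'+\bigl(q(\omega\cdot\omega')^2-1\bigr)/2$. It follows that the only nonzero eigenvalue of the form $\sum\lambda_ig(\omega_i)\phi(\omega_i)$ is $(q+1)/(2q)$ for the simplex. For the points $\pm e_j$, the nonzero eigenvalues are $1/q$ and $1/2$. These sets are disjoint, so (9) is nondegenerate for at least one of the two designs.

Either design can be completed to $p$ points by a small perturbation. Its evaluations are independent, so we may add points with small positive weights to obtain a basis. The implicit function theorem then restores the design equations by adjusting the original points and weights. It applies provided that every polynomial of degree at most two which vanishes, together with its tangential gradient, at the original points is a multiple of $1-|z|^2$. For $\pm e_j$ this is immediate. For the simplex, such a polynomial has the form $\sum_{i<j}a_{ij}\beta_i\beta_j$ in barycentric coordinates, and the gradient conditions make all $a_{ij}$ equal, as they are for $1-|z|^2$. This proves (R3), and equivariance gives regularity at every fit.

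Suppose all sample contours are connected. Then Theorem 1 and Lemma 9 apply. The homogeneous polynomials of each degree form an irreducible representation of $GL_q$. Since $\mathcal T$ is closed under differentiation and has dimension $(q+1)(q+2)/2$, it consists of all polynomials of degree at most two.

Hence, for some $h>0$, the functions $hz_1$, $hz_2$, $hz_1z_2$, and $hk$ are such polynomials. The first two show that $h$ is a polynomial, and the third that it is constant. The last then gives $\kappa=\alpha+\beta|z|^2$ with $\alpha>0$ and $\beta\ge0$. Thus $f$ is Gaussian or Student.

Conversely, for the standard Gaussian and Student densities, $k$ is a positive multiple of $|z|^2-q$. The depth is the Tukey depth of $(\mu,\Sigma+\mu\mu^T)$ with respect to $(y,yy^T)$. These coordinates map the parameter space homeomorphically onto a convex set, so all contours are connected. □
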